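# Cascading Bandits: A Short Proof of the Regret Bounds for Learning the Optimal Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cascading bandit problem in which a learner orders $K$ Bernoulli arms in each of $T$ rounds and pays for every pull up to the first success. A recent paper bounds the regret of the *O-UCB* algorithm by $O(\log T)$, and also by a constant depending on an inherent exploration parameter $p_{\rm all}$. We give a short, self-contained proof of both bounds, including their explicit constants. Sorting the learner's ordering by insertion reduces the problem to the classical UCB argument for two arms, which gives the logarithmic bound. The constant bound then follows from a geometric series and Jensen's inequality. The resulting theorem is stronger than the original ones: their position weights $K-i$ disappear, and the dependence on $1/p_{\rm all}$ becomes logarithmic. The same method recovers and improves the guarantee for *O-Greedy*.

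## 1 Introduction

In a cascading bandit, a list of arms is examined from the top, and observation stops at the first success (Kveton et al., 2015). When all arms fit in the list and every examination has a cost, as in sequential channel sensing, the task is to learn their best order. The paper *Cascading Bandits: Minimizing Regret with Respect to the Optimal Ordering* (Anonymous, n.d.), called the *source paper* below, studies this task. Its main result is a pair of regret bounds for *O-UCB*, one logarithmic and one constant in the horizon.

The source paper accounts for regret by *position*. It bounds a difference of products by induction and converts the result into pull counts for each arm in each position. It then derives nested constraints on these counts and maximizes a weighted sum under the constraints. The constant bound also requires a binomial comparison, a Chernoff bound, and an estimate of the time at which a linear function overtakes a logarithm.

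We account for regret by *pairs of arms*. Whenever a worse arm $j$ is pulled ahead of a better arm $i$, we charge $p_i-p_j$. These charges cover the expected regret, and each pair can be analyzed on its own.

### 1.1 Key Contributions

1. We reduce the regret of any algorithm to pairwise mistakes by one sorting argument (Lemma 1). The logarithmic bound follows from the usual comparison of two UCB scores. No position-specific counts or allocation problem arise.

2. We derive the constant bound from the same comparison, using only an expectation bound (Lemma 2). No concentration of pull counts or crossing time is needed.

3. We recover all three theorems of the source paper for the same algorithms, with smaller bounds (Corollaries 1 and 2). The only inequalities that we quote are those of Hoeffding and Jensen.

### 1.2 Related Work

Adjacent interchange is the classical way to identify an optimal order in scheduling and sequential testing (Smith, 1956; Butterworth, 1972). Pairwise regret decompositions appear in cascading bandits (Kveton et al., 2015), online ranking (Lattimore et al., 2018), and learning to schedule (Merlis et al., 2023). For sequential testing, Gupta et al. (2026) use inversions in a regret lower bound and prove a gap-free upper bound. Lemma 1 belongs to this line of work. Its particular feature is the order of the interchanges, which lets us weight each inversion by the probability that the learner actually pulls the worse arm.

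Constant regret due to incidental observations is known for probabilistically triggered arms (Sarıtaç & Tekin, 2017), for the misordering of good arms in cost-aware cascades (Zhou et al., 2018), and for noisy cascades containing every arm (Kaluguri & Karamchandani, 2026). Like the source paper, these works argue from the linear growth of the observation counts. Degenne et al. (2018) showed, for ordinary bandits with free side observations, that the regret of UCB is logarithmic in the inverse observation rate. Our dependence on $p_{\rm all}$ is the analogue of their result.

The comparison of two UCB scores is due to Auer et al. (2002). Exchanging a pull probability for a pull indicator, as in Lemma 2, is also a standard device; see, for example, Liu et al. (2023).

Section 2 fixes the notation, Section 3 states the guarantees, Section 4 proves them, and Section 5 concludes. Appendix A checks that our bounds imply the original formulas.

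## 2 Problem Setup

There are $K\ge2$ arms with unknown success probabilities $\nu=[p_1,\dots,p_K]$, indexed so that $p_1\ge\dots\ge p_K$. Outcomes are independent across arms and rounds. In round $t$, an algorithm $\pi$ uses its past observations to choose an ordering $\boldsymbol\sigma(t)$. It pulls arms in that order until one succeeds or none remains. The expected number of pulls under an ordering $\boldsymbol\sigma$ is the sum of the probabilities of reaching each position:

$$\mu(\boldsymbol\sigma)=\sum_{k=1}^K\prod_{l<k}(1-p_{\sigma_l}).\tag{1}$$

With $\boldsymbol\sigma^*=[1,\dots,K]$ and $\Delta(\boldsymbol\sigma)=\mu(\boldsymbol\sigma)-\mu(\boldsymbol\sigma^*)\le K-1$, the regret is

$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\Delta(\boldsymbol\sigma(t)).$$

We write

$$\Delta_{i,j}=p_i-p_j,\qquad \mathcal P=\{(i,j):p_i>p_j\},\qquad p_{\rm all}=\prod_{l=1}^{K-1}(1-p_l).$$

The last product consists of the $K-1$ smallest failure probabilities. Hence, under any ordering, each arm is pulled with probability at least $p_{\rm all}$. Expressions involving $1/p_{\rm all}$ are read as $+\infty$ when $p_{\rm all}=0$.

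As usual, we realize the process by giving each arm $a$ its own i.i.d. Bernoulli$(p_a)$ sequence, whose $s$th term is revealed at its $s$th pull. Let $\hat p_{a,s}$ be the mean of the first $s$ terms, with $\hat p_{a,0}=0$. Let $n_t(a)$ be the number of pulls of $a$ in rounds $1,\dots,t$, and put $\bar p_t(a)=\hat p_{a,n_t(a)}$. For fixed $s\ge1$ and $\varepsilon>0$, the inequality of Hoeffding (1963) states that

$$\mathbb P(\hat p_{a,s}\ge p_a+\varepsilon)\le e^{-2s\varepsilon^2},\qquad \mathbb P(\hat p_{a,s}\le p_a-\varepsilon)\le e^{-2s\varepsilon^2}.\tag{2}$$

## 3 Algorithms and Guarantees

Both algorithms are those of the source paper. They begin by playing the $K$ cyclic shifts of an ordering, so each arm is pulled at least once in the first $K$ rounds. Afterwards they sort the arms by a score, breaking ties arbitrarily.

### 3.1 *O-UCB* Algorithm

In round $t>K$, *O-UCB* lists the arms by decreasing value of

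$$\bar p_{t-1}(a)+r_t(a),\qquad\text{where}\quad r_t(a)=\sqrt{\frac{3\ln t}{2\,n_{t-1}(a)}}.$$

**Theorem 1.** *For every instance and every $T\ge1$, the regret of O-UCB obeys*

$$R_{\nu,u}(T)\le K^2+\sum_{(i,j)\in\mathcal P}\frac1{\Delta_{i,j}}\min\left\{6\ln T,\ \ 12\ln\frac{12+\Delta_{i,j}^2}{\Delta_{i,j}^2\,p_{\rm all}}\right\}.$$

The two entries of the minimum give the two original bounds. The original formulas divide by the gaps, so we omit tied pairs from them. For distinct $p_i$, they are reproduced exactly.

**Corollary 1** (Theorems 1 and 2 of the source paper). *Let $n_{i,j}=6\ln T/\Delta_{i,j}^2$ for $(i,j)\in\mathcal P$, and let $n_{0,j}=0$. Then*

$$R_{\nu,u}(T)\le\sum_{(i,j)\in\mathcal P}(K-i)\Delta_{i,j}(n_{i,j}-n_{i-1,j})+\frac{K^2\pi^2}3+K^2\tag{3}$$

*and*

$$R_{\nu,u}(T)\le\sum_{(i,j)\in\mathcal P}(K-i)\left[\frac{12}{\Delta_{i,j}p_{\rm all}}\ln\frac{12}{\Delta_{i,j}^2p_{\rm all}}+\frac1{e^{p_{\rm all}/8}-1}\right]+\frac{K^2\pi^2}3+K^2.\tag{4}$$

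**Remark 1.** Suppose that all consecutive gaps are at least $\Delta>0$. Then $\Delta_{i,j}\ge(j-i)\Delta$. Since $\sum_{d=1}^{K-1}(K-d)/d\le K\ln K$, Theorem 1 gives

$$R_{\nu,u}(T)\le K^2+\frac{K\ln K}{\Delta}\min\left\{6\ln T,\ 12\ln\frac{13}{\Delta^2p_{\rm all}}\right\}.$$

In Corollary 2 of the source paper, the two logarithms have coefficients of order $K^2/\Delta$ and $K^3/(\Delta p_{\rm all})$.

**Remark 2.** The original derivation of (4), in Appendix A.8 of the source paper, uses $c\ln t\le t$ for all $t>c\ln c$, where $c=12/(\Delta_{i,j}^2p_{\rm all})$. This fails just above the threshold, because $c\ln t-t=c\ln\ln c>1$ at $t=c\ln c$. Our proof avoids this step and shows that (4) is nevertheless true as stated.

### 3.2 *O-Greedy* Algorithm

In round $t>K$, *O-Greedy* lists the arms by decreasing value of $\bar p_{t-1}(a)$.

**Theorem 2.** *For every instance and every $T\ge1$, the regret of O-Greedy obeys*

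$$R_{\nu,g}(T)\le K^2+\frac4{p_{\rm all}}\sum_{(i,j)\in\mathcal P}\frac1{\Delta_{i,j}}.$$

**Corollary 2** (Theorem 3 of the source paper). *With $1/0=+\infty$,*

$$R_{\nu,g}(T)\le\frac{16K}{p_{\rm all}}\sum_{j=1}^{K-1}\frac1{\Delta_{j,j+1}^2}+\frac{8K^2}{p_{\rm all}}+K^2.$$

## 4 Proofs of Regret Bounds

### 4.1 *O-UCB* Regret Analysis (Theorem 1)

We first reduce the regret to pairwise mistakes, and then count the mistakes on one pair.

**Reduction to pairs:**

For $(i,j)\in\mathcal P$, call a round an *$(i,j)$-mistake* if $j$ is listed before $i$ and $j$ is pulled. Let $M_{i,j}$ be the number of such rounds with $K<t\le T$.

**Lemma 1.** *For every algorithm $\pi$,*

$$R_{\nu,\pi}(T)\le K(K-1)+\sum_{(i,j)\in\mathcal P}\Delta_{i,j}\,\mathbb E[M_{i,j}].$$

*Proof.* Suppose that arm $j$ immediately precedes arm $i$ in an ordering. Swapping them changes only one term of (1). It lowers $\mu$ by $\Delta_{i,j}$ times the probability that all arms in front of the pair fail.

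Now sort a given $\boldsymbol\sigma$ by insertion, starting from the back. For $k=K-1,\dots,1$, move the arm $j=\sigma_k$ into the already sorted list behind it, by swapping it past those arms of that list whose index is smaller than $j$. This ends at $\boldsymbol\sigma^*$ and swaps each inverted pair exactly once.

While $j$ moves, its original predecessors $\sigma_1,\dots,\sigma_{k-1}$ are all still in front of it. Its swap with $i$ therefore lowers $\mu$ by at most

$$\Delta_{i,j}\prod_{l<k}(1-p_{\sigma_l})=\Delta_{i,j}\,\mathbb P_{\boldsymbol\sigma}(j\text{ is pulled}),$$

where $\mathbb P_{\boldsymbol\sigma}$ refers to one round played with the original ordering. Tied pairs contribute zero, so adding up the swaps gives

$$\Delta(\boldsymbol\sigma)\le\sum_{(i,j)\in\mathcal P}\Delta_{i,j}\,\mathbb P_{\boldsymbol\sigma}\big(\text{the round is an $(i,j)$-mistake}\big).$$

Apply this to $\boldsymbol\sigma(t)$ for $K<t\le T$ and take expectations. Each of the first $K$ rounds costs at most $K-1$. □

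**Analysis of one pair:**

Fix $(i,j)\in\mathcal P$ and write $\delta=\Delta_{i,j}$. Call a round $t>K$ *good* if

$$\bar p_{t-1}(i)+r_t(i)\ge p_i\qquad\text{and}\qquad\bar p_{t-1}(j)-r_t(j)\le p_j.$$

By (2) and a union bound over the possible sample sizes, each condition fails with probability at most $t\cdot t^{-3}$. Let $Z$ be the number of good $(i,j)$-mistakes up to round $T$. Then

$$\mathbb E[M_{i,j}]\le\mathbb E[Z]+\sum_{t>K}\frac2{t^2}\le\mathbb E[Z]+\frac2K.\tag{5}$$

If $Z\ge1$, let $\tau$ be the last of these $Z$ rounds, and put $n=n_{\tau-1}(j)$. Before round $\tau$, arm $j$ was pulled during initialization and in each of the other $Z-1$ rounds, so $n\ge Z$. Since round $\tau$ is good and lists $j$ before $i$,

$$p_i\le\bar p_{\tau-1}(i)+r_\tau(i)\le\bar p_{\tau-1}(j)+r_\tau(j)\le p_j+2r_\tau(j)=p_j+\sqrt{\frac{6\ln\tau}{n}}.$$

Hence

$$Z\le n\le\frac{6\ln\tau}{\delta^2}.\tag{6}$$

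**Logarithmic Regret Bound:**

There are at most $K(K-1)/2$ pairs and every gap is at most $1$. The terms $2/K$ in (5) thus contribute at most $K-1$ to the bound of Lemma 1, and $K(K-1)+(K-1)\le K^2$. Writing $Z_{i,j}$ for the count $Z$ of the pair $(i,j)$, we get

$$R_{\nu,u}(T)\le K^2+\sum_{(i,j)\in\mathcal P}\Delta_{i,j}\,\mathbb E[Z_{i,j}].\tag{7}$$

By (6), $Z_{i,j}\le6\ln T/\Delta_{i,j}^2$ always. This proves the logarithmic bound.

**Constant Regret Bound:**

Assume $p_{\rm all}>0$. Inherent exploration enters only through the next lemma, which turns a sum over rounds into a sum over sample sizes.

**Lemma 2.** *For every algorithm, every arm $a$, and every function $g\ge0$,*

$$\mathbb E\sum_{t=1}^Tg\big(n_{t-1}(a),\bar p_{t-1}(a)\big)\le\frac1{p_{\rm all}}\sum_{s\ge0}\mathbb E\,g(s,\hat p_{a,s}).$$

*Proof.* The $t$th summand $Y_t$ on the left is determined by the past. Given the past, arm $a$ is pulled with probability at least $p_{\rm all}$. Thus

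$$p_{\rm all}\,\mathbb E[Y_t]\le\mathbb E\big[Y_t\mathbf 1\{a\text{ is pulled in round }t\}\big].$$

Sum over $t$, noting that $n_{t-1}(a)$ takes each value $s$ at most once among the rounds in which $a$ is pulled. □

Return to the fixed pair, and put

$$\theta=\frac{\delta^2}{12},\qquad S=\sum_{t=1}^Te^{-\theta n_{t-1}(j)}.$$

If $Z\ge1$, each of the first $\tau$ terms of $S$ is at least $e^{-\theta n}$, and (6) gives $\tau\ge e^{2\theta n}$. Therefore

$$S\ge\tau e^{-\theta n}\ge e^{\theta n}\ge e^{\theta Z}.$$

The conclusion also holds if $Z=0$, since the first term of $S$ is $1$. Jensen's inequality, Lemma 2 with $g(s,x)=e^{-\theta s}$, and $e^\theta\ge1+\theta$ now give

$$e^{\theta\,\mathbb E[Z]}\le\mathbb E[S]\le\frac1{p_{\rm all}(1-e^{-\theta})}\le\frac{1+1/\theta}{p_{\rm all}}.$$

Taking logarithms,

$$\mathbb E[Z]\le\frac{12}{\delta^2}\ln\frac{12+\delta^2}{\delta^2p_{\rm all}}.$$

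Using the smaller of the two bounds on $\mathbb E[Z_{i,j}]$ for each pair in (7) proves Theorem 1. □

### 4.2 *O-Greedy* Regret Analysis (Theorem 2)

Assume $p_{\rm all}>0$, fix $(i,j)\in\mathcal P$, and write $\delta=\Delta_{i,j}$. An $(i,j)$-mistake in a round $t>K$ requires $\bar p_{t-1}(j)\ge\bar p_{t-1}(i)$, and hence

$$\bar p_{t-1}(i)\le p_i-\delta/2\qquad\text{or}\qquad\bar p_{t-1}(j)\ge p_j+\delta/2.$$

Apply Lemma 2 to arm $i$ with $g(s,x)=\mathbf 1\{s\ge1,\ x\le p_i-\delta/2\}$, and to arm $j$ with $g(s,x)=\mathbf 1\{s\ge1,\ x\ge p_j+\delta/2\}$. By (2),

$$\mathbb E[M_{i,j}]\le\frac2{p_{\rm all}}\sum_{s\ge1}e^{-s\delta^2/2}\le\frac4{p_{\rm all}\,\delta^2}.$$

Lemma 1 completes the proof. □

## 5 Concluding Remarks

The cost of a wrong ordering can be charged to its inverted pairs, in a way that makes every charge coincide with a new observation of the worse arm. This reduces the analysis of *O-UCB* and *O-Greedy* to two arms. The logarithmic and constant bounds for *O-UCB* then both follow from the single inequality (6).

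Lemmas 1 and 2 hold for every algorithm, so they may also be useful for the Thompson sampling variant that the source paper evaluates numerically. We have not addressed matching instance-dependent lower bounds.

## References

Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under double-blind review, n.d.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

R. Butterworth. Some reliability fault-testing models. *Operations Research*, 20:335–343, 1972.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. In *UAI*, 2018. arXiv:1807.03558.

A. Gupta, V. Nagarajan, R. Tan, and Z. Zhuo. Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

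Y. Kaluguri and N. Karamchandani. Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381, 2026.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015. arXiv:1502.02763.

T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018. arXiv:1806.02248.

X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023.

N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina, and V. Perchet. On preemption and learning in stochastic scheduling. In *ICML*, 2023.

A. Ö. Sarıtaç and C. Tekin. Combinatorial multi-armed bandit with probabilistically triggered arms: A case with bounded regret. arXiv:1707.07443, 2017.

W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66, 1956.

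R. Zhou, C. Gan, J. Yang, and C. Shen. Cost-aware cascading bandits. In *IJCAI*, 2018. arXiv:1805.08638.

## A Recovering the Original Bounds

This appendix verifies that each original bound is at least as large as ours.

### A.1 Proof of Corollary 1

For (3), fix $j$ and let $1,\dots,m$ be the arms strictly better than $j$. Put $w_i=(K-i)\Delta_{i,j}$. Then $w_{m+1}=0$, because $p_{m+1}=p_j$. For $i\le m$,

$$w_i-w_{i+1}=\Delta_{i,j}+(K-i-1)\Delta_{i,i+1}\ge\Delta_{i,j}.$$

Summation by parts gives

$$\sum_{i=1}^mw_i(n_{i,j}-n_{i-1,j})=\sum_{i=1}^m(w_i-w_{i+1})\,n_{i,j}\ge\sum_{i=1}^m\frac{6\ln T}{\Delta_{i,j}}.$$

Summing over $j$ and applying Theorem 1 proves (3).

For (4), let $\delta=\Delta_{i,j}\in(0,1]$. Using $\ln(1+x)\le x$, then $p_{\rm all}\le1$ and $e^{1/8}<2$, we have

$$\frac{12}\delta\ln\frac{12+\delta^2}{\delta^2p_{\rm all}}\le\frac{12}\delta\ln\frac{12}{\delta^2p_{\rm all}}+\delta\le\frac{12}{\delta\,p_{\rm all}}\ln\frac{12}{\delta^2p_{\rm all}}+\frac1{e^{p_{\rm all}/8}-1}.$$

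Since $K-i\ge1$ for every $(i,j)\in\mathcal P$, Theorem 1 proves (4). □

### A.2 Proof of Corollary 2

The claimed bound is infinite if two arms are tied. Otherwise, for every $i<K$,

$$\sum_{j>i}\frac1{\Delta_{i,j}}\le\frac K{\Delta_{i,i+1}}\le\frac K{\Delta_{i,i+1}^2}.$$

Substituting this into Theorem 2 gives the claim. □
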